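# The Price of Noise: Order Barriers for Stochastic Sampling of Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model is sampled by integrating either an ODE or an SDE. ODE solvers reach every order of convergence, and one may hope that better SDE solvers will catch up. We prove that they cannot, even when only the law of the output matters. At every positive noise level we construct smooth Lipschitz networks that are quadratic wherever the process is likely to go. On these networks, any algorithm that samples the SDE from $N$ exact evaluations, however adaptive or nonlinear, has per-coordinate Wasserstein error at least $N^{-12}/\mathrm{polylog}(d)$ and total variation error at least $0.98$ in dimension $d\ge N^{30}$. The ODE of the same networks can be solved to every order.

For multistep methods we locate the barrier exactly: 1) linear solvers driven by Brownian increments, including SA-Solver, have weak order at most two; 2) explicit, strongly stable multistep methods have weak order at most three under any moving-average Gaussian noise; 3) an Adams method with correlated noise attains order three with one evaluation per step.

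## 1 Introduction

The cost of sampling a diffusion model is the number of function evaluations (NFEs) of its network. Deterministic samplers need few evaluations, while stochastic samplers often give better samples once the budget is large [2, 3]. Xue et al. [1] suggested that stochastic sampling lags because its solvers are less developed. Their SA-Solver applies stochastic Adams methods to a family of SDEs with noise level $\tau$. With $s$ stored evaluations and step size $h$, its strong error is $O(\tau h+h^s)$.

This bound has order $s$ at $\tau=0$ and order one at every $\tau>0$. The drop need not matter for generation, because a sampler only has to produce the right distribution. It need not follow a given Brownian path, or use Brownian noise at all. We therefore ask whether the law of a diffusion SDE can be sampled to arbitrarily high order with dimension-free constants.

The answer is negative. Our results can be summarized in three parts.

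1. **No algorithm has dimension-free order above twelve** (Theorem 4.2). This covers adaptive steps, nonlinear updates and non-Gaussian noise. On the same networks, the ODE needs $d^{o(1)}$ evaluations for small total variation error, and the SDE needs $d^{\Omega(1)}$.
2. **Linear samplers meet this barrier in a fixed dimension** (Theorem 4.1). One quadratic drift defeats every choice of grid, weights, memory and Gaussian noise.
3. **The optimal weak order of a multistep method is exactly three** (Theorems 5.2 and 5.3). SA-Solver cannot exceed two, and correlating the injected noise gains the extra order at no cost in NFEs.

The main proof rests on a rank obstruction. Certain moments of the SDE are traces of operators that obey exact ladder relations. A sampler with $N$ evaluations replaces the key operator by a matrix of rank at most $N+1$, and such a matrix cannot obey the relations accurately.

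## 2 Related Works

**Solving Diffusion ODE and SDE.** High-order ODE samplers include DPM-Solver [4] and UniPC [5]. SA-Solver builds on the mean-square theory of Buckwar and Winkler [6]. Pathwise barriers go back to Clark and Cameron [7], and Jiao et al. [8] show that SDE-DPM-Solver++ has strong order exactly one. These results do not limit convergence in law.

**Weak approximation.** Debrabant [9] gives a Runge–Kutta method of weak order three for additive noise, with four stages. Busnot Laurent, Debrabant and Kværnø [10] minimize the stages needed for weak order two with general noise. In a fixed dimension, cubature on Wiener space [11] reaches every weak order using dimension-dependent, non-Gaussian noise.

Leimkuhler and Matthews [12] correlate consecutive noise terms to obtain second order for the invariant measure of Langevin dynamics. Section 5 borrows that idea for finite-time laws, and uses the tree expansions of [9, 13]. We know of no earlier weak order barrier for multistep methods with arbitrary noise correlations.

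**Query lower bounds.** Xun and Price [14] and Wang and Zhang [15] prove lower bounds for sampling a data law from approximate scores, by hiding information within the permitted score error. Our oracle is exact, and our hard drift is a rotated product of copies of one quadratic field. Reducing adaptive algorithms to linear ones by a random rotation is a known technique; see Chewi et al. [16] and the related reduction in [17]. Deducing spectra from commutation relations is also classical [18]. Our contribution is to find such relations among the moments of an SDE and turn them into an order barrier.

## 3 Preliminary

Let $\lambda\in[\lambda_0,\lambda_1]$ be the log-SNR, $\sigma(\lambda)$ the noise scale and $x_\theta$ the data prediction network. In the variable $y=x/\sigma$, the variance controlled SDE of [1] reads

$$dy=\big[-\tau^2y+(1+\tau^2)e^{\lambda}x_\theta(\sigma y,\lambda)\big]d\lambda+\sqrt2\,\tau\,dB_\lambda,\qquad y_{\lambda_0}\sim\mathcal N(0,I_d).\tag{1}$$

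Setting $\tau=0$ gives the diffusion ODE. We fix smooth positive functions $\sigma$ and $\tau$, and put

$$\rho(\lambda)=\exp\int_{\lambda_0}^{\lambda}\tau^2,\qquad v=\frac1{\rho(\lambda_1)^2-1},\qquad t=v(\rho^2-1),\qquad X=\sqrt v\,\rho\,y .$$

Then (1) becomes

$$dX_t=f(t,X_t)\,dt+dW_t,\qquad t\in[0,1],\qquad X_0\sim\mathcal N(0,vI_d),\tag{2}$$

where $f=\frac{(1+\tau^2)e^\lambda}{2\sqrt v\,\tau^2\rho}\,x_\theta$. Every drift arises from exactly one network, and evaluating one is equivalent to evaluating the other. We work with (2).

A *test function* is smooth, with polynomial growth of itself and all its derivatives. A drift is *feed-forward* if its $i$-th component depends only on $t$ and the coordinates before $i$. It is *admissible* if its components are test functions of $(t,x)$ and it is either Lipschitz in $x$ or feed-forward.

**Definition 3.1.** A *sampler* with $N$ NFEs queries $f$ at $(t_1,x_1),\dots,(t_N,x_N)$ and outputs $\hat X=x_{N+1}$. Each choice is a measurable function of earlier replies and private randomness. The sampler is *linear* if the $t_i$ are fixed and

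$$x_i=\sum_{l=1}^m u_{il}G_l+\sum_{j<i}a_{ij}f(t_j,x_j),\qquad 1\le i\le N+1,\tag{3}$$

with fixed real $u_{il},a_{ij}$ and independent $G_l\sim\mathcal N(0,I_d)$.

A sequence of samplers has *weak order $p$* if $\mathbb E\phi(\hat X)-\mathbb E\phi(X_1)=O(N^{-p})$ for every dimension, admissible drift and test function $\phi$. The letters $c,C$ denote positive constants that may change between lines.

## 4 Order Barrier for Variance Controlled Diffusion SDEs

We begin with linear samplers. Their coefficients may have any sign and size, and may be tuned to the drift and to $N$.

**Theorem 4.1 (Linear samplers).** *There are absolute constants $D,c,C$ and a feed-forward drift $f^\star$ on $\mathbb R^D$, quadratic in $x$ and analytic in $t$, with the following property. For each $\varepsilon\in(0,1]$ there are polynomials $P_1,P_2$, of degree at most $C$ and with coefficients bounded by $C\varepsilon^{-C}$, such that on the drift $\varepsilon f^\star$ every linear sampler with $N\ge1$ NFEs satisfies*

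$$\max_{j=1,2}\big|\mathbb EP_j(\hat X)-\mathbb EP_j(X_1)\big|\ge cN^{-12}.$$

Appendix A contains the proof.

To reach all samplers, we take many copies of $f^\star$ and hide the basis. Let $d=MD$ and split $x\in\mathbb R^d$ into blocks $x^1,\dots,x^M\in\mathbb R^D$. Put $\ell=\log^2d$ and $\varepsilon=\ell^{-5}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For an orthogonal matrix $O$, define

$$\begin{aligned}
\tilde f(t,z)&=\varepsilon\,\chi(|z|^2/\ell^4)\,f^\star(t,z),\\
F(t,x)&=\chi\big(|x|^2/(\ell^2d)\big)\,\big(\tilde f(t,x^b)\big)_{b\le M},\\
F_O(t,x)&=OF(t,O^\top x).
\end{aligned}\tag{4}$$

The function $\tilde f$ and each of its derivatives are $O(1/\ell)$, and each derivative of the outer cutoff is $O(d^{-1/2})$. For large $d$, therefore, $|\tilde f|\le1$ and $F_O$ is $1$-Lipschitz in $x$. Every higher $x$-derivative of $F_O$ has operator norm bounded independently of $d$. In particular, the regularity assumptions of [1] hold.

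**Theorem 4.2 (All samplers).** *Let $d\ge d_0(v)$ be a multiple of $D$, and let $1\le N\le d^{1/30}$. For every sampler with $N$ NFEs there is an orthogonal $O$ such that, on the drift $F_O$, the laws of $\hat X$ and $X_1$ satisfy*

$$\mathrm{TV}(\hat X,X_1)\ge0.98,\qquad \frac{W_1(\hat X,X_1)}{\sqrt d}\ge\frac{N^{-12}}{(\log d)^{C}},$$

*where $C$ is an absolute constant.*

Taking $d\asymp N^{30}$ rules out every dimension-free guarantee $W_1/\sqrt d=O(N^{-p})$ with $p>12$. The obstruction disappears when the noise is switched off.

**Proposition 4.3.** *Let $x_\theta$ be the network corresponding to $F_O$. For every $p$, an explicit Runge–Kutta method with $N\le d$ NFEs samples the terminal law of its diffusion ODE within $C_p\sqrt d\,N^{-p}$, in both $\mathrm{TV}$ and $W_1$. The constant does not depend on $d$ or $O$.*

Both statements are proved in Appendix B.

**Remark 1.** As in the convergence theorems of [1], the target is the SDE defined by the given network. For an exact score and exact initialization, the terminal law does not depend on $\tau$, and an ODE solver samples it. The barrier thus concerns imperfect networks, for which the noise level changes the output. It does not exclude high-order solvers for other dynamics with a different terminal law.

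## 5 CA-Solver: A Stochastic Adams Method of Optimal Weak Order

### 5.1 Brownian increments

Call a linear sampler *Brownian* if the Gaussian part of $x_i$ in (3) is $X_0+W_{t_i}$, where $t_{N+1}=1$. In the variables of (2), each predictor or corrector step of SA-Solver adds past evaluations and the same Brownian increment to the current state. SA-Solver is therefore Brownian for every grid and every number of predictor and corrector steps.

**Proposition 5.1.** *Let $f(t,x)=(0,\;x^{(1)},\;v+t-t^2/2)$ on $\mathbb R^3$, and let $\phi(x)=(x^{(2)})^2-2x^{(3)}$. Every Brownian linear sampler satisfies*

$$\mathbb E\phi(\hat X)-\mathbb E\phi(X_1)\ge\frac1{12(N+1)^2}.$$

### 5.2 Correlated increments

To go beyond order two, the noise itself must change. Set

$$g_1=\tfrac7{384},\qquad g_2=-\tfrac{23}{384},\qquad g_k=0\ \text{ for all other }k .$$

Let $Z_0=0$. Let $Z_1,Z_2,\dots$ be centered and jointly Gaussian, independent of $X_0$, with

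$$\operatorname{Cov}(Z_i,Z_j)=\Gamma_{ij}I_d,\qquad \Gamma_{ij}=\min(i,j)+g_{|i-j|}\quad(i,j\ge1).\tag{5}$$

This is a valid covariance. The matrix $(\min(i,j))$ has a tridiagonal inverse of norm at most $4$, and the perturbation has norm at most $60/384<1/4$.

The increments $\eta_n=Z_{n+1}-Z_n$ are uncorrelated beyond lag three. For $n\ge1$ they are stationary, with covariances $(370,37,-53,23)/384$ at lags $0,1,2,3$. A banded Cholesky factor generates them from one fresh Gaussian vector per step.

**Algorithm 1 (Correlated Adams Solver, CA-Solver).** Put $h=1/N$ and $f_n=f(nh,Y_n)$. Compute

$$\begin{aligned}
Y_0&=X_0,\qquad Y_1=Y_0+hf_0+\sqrt h\,Z_1,\qquad Y_2=Y_0+2hf_1+\sqrt h\,Z_2,\\
Y_{n+1}&=Y_n+\tfrac h{12}\big(23f_n-16f_{n-1}+5f_{n-2}\big)+\sqrt h\,\eta_n\qquad(2\le n<N),
\end{aligned}$$

and return $\hat X=Y_N$.

**Theorem 5.2.** *CA-Solver uses $N$ NFEs and has weak order three.*

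### 5.3 Connection with other multistep samplers

Consider any explicit method with constant coefficients,

$$\sum_{j=0}^s\alpha_jY_{n-j}=h\sum_{j=1}^s\beta_jf_{n-j}+\sqrt h\sum_{j=0}^s\kappa_j\xi_{n-j},\tag{6}$$

where $\alpha_0=1$ and the $\xi_n$ are independent standard Gaussians. Write $\alpha(z),\beta(z),\kappa(z)$ for the generating polynomials. We assume:

- strong stability: the only zero of $\alpha$ in $|z|\le1$ is a simple zero at $1$;
- consistency: $\beta(1)=-\alpha'(1)$;
- nonzero noise: $\kappa\not\equiv0$.

The starting values may come from any linear sampler that evaluates $f$ at times $O(h)$ and has bounded variance when $f=0$. The output may be any fixed affine combination of the last $s$ states, plus multiples of the last $s$ evaluations and Gaussians.

This class contains CA-Solver. It also contains constant-coefficient Adams predictor-corrector schemes with one evaluation per step, since their predicted values satisfy (6).

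**Theorem 5.3.** *There are an admissible drift and a polynomial $\phi$ such that every method in this class satisfies $\mathbb E\phi(\hat X)-\mathbb E\phi(X_1)\ge cN^{-3}$ for all large $N$, with $c>0$ depending on the method.*

Storing more evaluations therefore cannot improve on the order of CA-Solver. For the ODE, by contrast, $s$ stored evaluations give order $s$. Appendix C proves the three results of this section.

## 6 Conclusions

Any positive amount of noise limits the dimension-free order at which a diffusion SDE can be sampled, for every algorithm and even for essentially quadratic networks. For multistep methods the limit is exactly three, and correlated noise attains it without extra evaluations.

We do not claim that the exponents $12$ and $1/30$ are optimal, and the exact barrier for general samplers remains open. All results are asymptotic. We have not tested CA-Solver on trained models.

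## Appendix A. Proof of Theorem 4.1

### A.1 Ladder relations of Brownian motion

Let $(e_k)_{k=1/2,3/2,\dots}$ be an orthonormal basis of a real Hilbert space, and set $e_{-k}=-e_k$. Define

$$u_t=\sqrt2\sum_{k>0}\frac{\cos\pi kt}{\pi k}\,e_k,\qquad U_t=\int_0^tu_s\,ds .$$

By the Karhunen–Loève expansion, any driftless coordinate $p$ of (2) satisfies $p_t-p_1=\langle u_t,G^p\rangle$, where $G^p$ is a sequence of independent standard Gaussians. Put

$$A=\pi^2\!\int_0^1u_tu_t^\top dt,\qquad J=2\pi^2\!\int_0^1\cos(\pi t)\,u_tu_t^\top dt,\qquad K=2\pi^3\!\int_0^1\sin(\pi t)\,u_tU_t^\top dt .$$

We call $(A,J,K)$ the *Brownian triple*. The product-to-sum formulas give, for every $k\in\mathbb Z+\frac12$,

$$\begin{aligned}
Ae_k&=\frac{e_k}{k^2},& Je_k&=\frac1k\Big(\frac{e_{k+1}}{k+1}+\frac{e_{k-1}}{k-1}\Big),\\
Ke_k&=\frac1{k^2}\Big(\frac{e_{k-1}}{k-1}-\frac{e_{k+1}}{k+1}\Big),& K^\top e_k&=\frac1k\Big(\frac{e_{k+1}}{(k+1)^2}-\frac{e_{k-1}}{(k-1)^2}\Big).
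\end{aligned}\tag{7}$$

Now let $(A,J,K)$ be any Hilbert–Schmidt operators with $A$ and $J$ symmetric. For a scalar $x$, define

$$\begin{aligned}
L(x)&=xJ-K,\\
\mathcal R(x)&=\big((1+x)^2A-x^2\big)L(x),\\
\mathcal S(x)&=(1+x)\big((1+x)L(x)+xL(-x)\big)^\top L(x)-4x^6 .
\end{aligned}$$

For an operator polynomial $\mathcal M(x)=\sum_jM_jx^j$, let $\mathcal M_0=\sum_jM_{2j}A^j$ and $\mathcal M_1=\sum_jM_{2j+1}A^j$. Then

$$A\psi=x^2\psi\quad\Longrightarrow\quad\mathcal M(x)\psi=(\mathcal M_0+x\mathcal M_1)\psi .\tag{8}$$

Define the *defect*

$$\mathcal E=\|\mathcal R_0\|_{\rm HS}^2+\|\mathcal R_1\|_{\rm HS}^2+\|\mathcal S_0\|_{\rm HS}^2+\|\mathcal S_1\|_{\rm HS}^2 .$$

These four operators are noncommutative polynomials in $A,J,K,K^\top$ without constant term. Hence $\mathcal E$ is a fixed linear combination of traces of words of length at least two.

**Lemma A.1.** *The Brownian triple has $\mathcal E=0$. There is also a polynomial $\Pi(a)$, divisible by $a^2$ and nonpositive outside $[\frac1{25},\frac1{16}]$, such that $\operatorname{tr}\Pi(A)>0$ for this triple.*

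*Proof.* Fix $k\in\mathbb Z+\frac12$ and put

$$x=\frac1k,\qquad y=\frac1{k+1}=\frac x{1+x},\qquad z=\frac1{k+2}=\frac x{1+2x}.$$

By (7),

$$L(x)e_k=2x^2y\,e_{k+1},\qquad L(z)^\top e_{k+1}=xy(x+z)\,e_k .$$

The first identity gives $\mathcal R(x)e_k=0$. Next, $(1+x)L(x)+xL(-x)=(1+2x)L(z)$ and

$$(1+x)(1+2x)\cdot2x^3y^2(x+z)=4x^6,$$

so $\mathcal S(x)e_k=0$. Applying (8) to both $k$ and $-k$ shows that $\mathcal R_0,\mathcal R_1,\mathcal S_0,\mathcal S_1$ vanish on every $e_k$.

For the second claim take

$$\Pi(a)=a^{2m}\big(a-\tfrac1{25}\big)\big(\tfrac1{16}-a\big)\prod_{k\in\{\frac12,\frac32,\frac52,\frac72\}}(a-k^{-2})^2 .$$

In $\sum_{k>0}\Pi(k^{-2})$, the first four terms vanish and the term $k=9/2$ is positive. For a large fixed $m$ it dominates the sum of the remaining terms. ∎

### A.2 Low rank forces a defect

**Lemma A.2.** *Let $A,J,K$ be matrices with $A$ and $J$ symmetric, $\operatorname{rank}A\le N+1$ and $\operatorname{tr}\Pi(A)>0$. Then $\mathcal E\ge(8N)^{-12}/400$.*

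*Proof.* Suppose that $\sqrt{\mathcal E}<(8N)^{-6}/20$. We show that if $k^{-2}$ is an eigenvalue of $A$ for a real $k\in[4,8N]$, then so is $k'^{-2}$ for some $k'\in[k+\frac12,k+\frac32]$.

Let $x=1/k\le\frac14$, let $\psi$ be a unit eigenvector for $x^2$, and put $w_\pm=L(\pm x)\psi$. By (8),

$$|\mathcal R(\pm x)\psi|,\ |\mathcal S(\pm x)\psi|\le2\sqrt{\mathcal E}\le x^6/10 .$$

Taking the inner product of $\mathcal S(\pm x)\psi$ with $\psi$ gives

$$3x^6\le(1\pm x)\big[(1\pm x)|w_\pm|^2\pm x\langle w_+,w_-\rangle\big]\le5x^6 .\tag{9}$$

Divide the two upper bounds by $1\pm x$ and add them. The cross terms cancel, leaving

$$(1+x)|w_+|^2+(1-x)|w_-|^2\le11x^6 .$$

Hence $|w_+||w_-|\le6x^6$. The lower bound in (9) now yields

$$(1+x)^2|w_+|^2\ge3x^6-\tfrac5{16}\cdot6x^6\ge x^6 .$$

Since $\mathcal R(x)\psi=(1+x)^2\big(A-(k+1)^{-2}\big)w_+$, we obtain

$$\big|\big(A-(k+1)^{-2}\big)w_+\big|\le\frac{|w_+|}{10k^3}.$$

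So $A$ has an eigenvalue within $1/(10k^3)$ of $(k+1)^{-2}$. Both $(k+\frac12)^{-2}$ and $(k+\frac32)^{-2}$ lie at distance at least $(k+\frac32)^{-3}>1/(10k^3)$ from that point. This proves the step.

Because $\operatorname{tr}\Pi(A)>0$, there is an eigenvalue $k_0^{-2}$ with $k_0\in[4,5]$. We may apply the step $N+1$ times, since $5+\frac32N\le8N$. This produces $N+2$ distinct positive eigenvalues, contradicting the rank bound. ∎

### A.3 Traces as moments of an SDE

Given two driftless coordinates $p,q$, we attach a *gadget* of nine new coordinates. Write $\mathsf c=\cos\pi t$ and $\mathsf s=\sin\pi t$. Their drifts are $\varepsilon$ times

$$q,\quad p,\quad pq,\quad \mathsf cq,\quad \mathsf cp,\quad \mathsf cpq,\quad t\mathsf sp,\quad \mathsf sw,\quad \mathsf spw,$$

where $w$ denotes the first of the nine coordinates.

Write $[\mu]$ for the coordinate with drift $\varepsilon\mu$, divided by $\varepsilon^2$ if $\mu$ contains $w$ and by $\varepsilon$ otherwise. Define three polynomials of the terminal state:

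$$\begin{aligned}
\Phi_A&=\pi^2\big([pq]-p[q]-q[p]+pq\big),\\
\Phi_J&=2\pi^2\big([\mathsf cpq]-p[\mathsf cq]-q[\mathsf cp]\big),\\
\Phi_K&=2\pi^3\big([\mathsf spw]-q[t\mathsf sp]-p[\mathsf sw]+pq/\pi\big).
\end{aligned}$$

The initial values and noises of the nine coordinates are centered and independent of $p,q$. They enter each $\Phi$ affinely, so conditioning on $p,q$ removes them. Since $\int_0^1\mathsf c\,dt=0$ and $\int_0^1t\mathsf s\,dt=1/\pi$, the exact solution satisfies

$$\mathbb E[\Phi_H\mid\text{paths of }p,q]=\langle G^p,HG^q\rangle,\qquad H\in\{A,J,K\},\tag{10}$$

with the Brownian triple.

Now run a linear sampler (3). Its $i$-th value of $p$ is $\langle u_i,G^p\rangle$, where $u_i=(u_{il})_l$ and $G^p\in\mathbb R^m$ collects the $p$-coordinates of the $G_l$. The same conditioning gives (10) with $m\times m$ matrices $\hat A,\hat J,\hat K$ that depend only on the coefficients of the sampler. Both $\hat A$ and $\hat J$ are symmetric.

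Explicitly, put $b_i=a_{N+1,i}$, $\bar u=\sum_ib_iu_i$ and $u_*=u_{N+1}$. Then

$$\hat A=\pi^2\Big(\sum_{i\le N}b_iu_iu_i^\top-u_*\bar u^\top-\bar uu_*^\top+u_*u_*^\top\Big).$$

Its range lies in the span of $u_1,\dots,u_{N+1}$, so $\operatorname{rank}\hat A\le N+1$.

Consider a word $H_1\cdots H_r$ with $r\ge2$. Take $r$ new driftless coordinates arranged in a cycle, and attach a separate gadget to each of the $r$ edges. On the $a$-th edge use $\Phi_{H_a}$, exchanging $p$ and $q$ when $H_a=K^\top$. The gadgets are conditionally independent given the driftless coordinates. Therefore

$$\mathbb E\prod_{a=1}^r\Phi_{H_a}=\mathbb E\prod_{a=1}^r\langle G^a,H_aG^{a+1}\rangle=\operatorname{tr}(H_1\cdots H_r),\qquad G^{r+1}=G^1 .$$

For matrices this follows by expanding the product. For the Brownian triple it follows by finite-rank approximation, since Hilbert–Schmidt convergence gives convergence of these bilinear forms in every $L^r$.

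Let $\varepsilon f^\star$ be the direct sum of these systems over the finitely many words in $\operatorname{tr}\Pi(A)$ and $\mathcal E$. Let $P_1$ and $P_2$ be the corresponding linear combinations of products. Their expectations are $\operatorname{tr}\Pi(A)$ and $\mathcal E$, computed from the Brownian triple for the SDE and from $(\hat A,\hat J,\hat K)$ for the sampler.

By Lemma A.1, $\mathbb EP_1(X_1)$ is a positive absolute constant and $\mathbb EP_2(X_1)=0$. By Lemma A.2, either $\mathbb EP_1(\hat X)\le0$ or $\mathbb EP_2(\hat X)\ge(8N)^{-12}/400$. This proves Theorem 4.1. ∎

## Appendix B. Proofs of Theorem 4.2 and Proposition 4.3

### B.1 Preliminary

We use three standard facts.

**(F1)** Suppose membership in a family of sets with $k$ real parameters is decided by a Boolean combination of $s$ polynomial inequalities of degree at most $r$. Then its VC dimension is at most $2k\log_2(8ers)$ [19].

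**(F2)** For a family of VC dimension $V$ and $M$ independent samples, the expected maximal difference between frequency and probability is at most $C\sqrt{V/M}$ [20, §8.3].

**(F3)** Let $Q\neq0$ be a vector of polynomials of degree at most two in Gaussian variables, and put $\|Q\|^2=\mathbb E|Q|^2$. Then $(\mathbb E|Q|^r)^{1/r}\le(r-1)\|Q\|$ for $r\ge2$ [21, Ch. 5]. The Paley–Zygmund and Markov inequalities then give

$$\mathbb P\big(|Q|>\|Q\|/2\big)\ge\tfrac1{144},\qquad\mathbb P\big(|Q|>s\|Q\|\big)\le Ce^{-cs}.$$

A quantity is *negligible* if it is $O(d^{-a})$ for every $a$.

### B.2 Every sampler stays in a Gaussian span

Draw $O$ from Haar measure, run the sampler on $F_O$, and put $z_i=O^\top x_i$.

**Lemma B.1.** *If $d>2N$, then on an enlarged probability space there are independent $G_1,\dots,G_{N+1}\sim\mathcal N(0,I_d)$ and random scalars $u_{il},a_{ij}$ such that, almost surely,*

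$$z_i=\sum_{l\le i}u_{il}G_l+\sum_{j<i}a_{ij}F(t_j,z_j),\qquad i\le N+1.\tag{11}$$

*Proof.* Let $V_i$ be the span of the queries and replies before step $i$. Let $\mathcal F_i$ be generated by these vectors, the private randomness of the sampler, and $z_j,G_j$ for $j<i$. The restriction of $O^\top$ to $V_i$ is $\mathcal F_i$-measurable, because $O^\top F_O(t_j,x_j)=F(t_j,z_j)$.

Given $\mathcal F_i$, the matrix $O$ is uniform among the orthogonal matrices with this restriction. Indeed, step $i$ first reveals $O^\top x_i$ for the known vector $x_i$, and then $OF(t_i,z_i)$ for the known vector $F(t_i,z_i)$. By invariance of Haar measure, each revelation preserves conditional uniformity. So does the auxiliary randomness introduced next.

Choose an $\mathcal F_i$-measurable unit vector $e\perp V_i$ with $x_i\in V_i+\mathbb Re$. Given $\mathcal F_i$, the vector $O^\top e$ is uniform on the unit sphere of $(O^\top V_i)^\perp$. Independently draw a chi variable $r$ with $d-\dim V_i$ degrees of freedom and a standard Gaussian $G'$ in $O^\top V_i$. Then $G_i=rO^\top e+G'$ is standard Gaussian given $\mathcal F_i$, and $z_i\in O^\top V_i+\mathbb RG_i$. Induction gives (11). ∎

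The coefficients and times in (11) may depend on the $G_l$ in any way. We handle this with an estimate that is uniform over all of them.

### B.3 Proof of Theorem 4.2

Take $P_1,P_2$ from Theorem 4.1 with $\varepsilon=\ell^{-5}$. Let $m_j$ be their exact expectations for the drift $\varepsilon f^\star$, and let $\Delta=cN^{-12}$ be the lower bound given there. Define

$$\phi_j(z)=P_j(z)\min\big\{1,(2-|z|^2/\ell^4)_+\big\},\qquad\bar\phi_j(x)=\frac1M\sum_{b\le M}\phi_j(x^b).$$

For some $\Lambda=\ell^{C}$, each $\phi_j$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz, and $P_j$ has variance at most $\Lambda^2$ under the exact block law. Then $\bar\phi_j$ is $\Lambda/\sqrt M$-Lipschitz. Since $N\le d^{1/30}$,

$$\Lambda N^2/\sqrt d\le\Lambda d^{-1/30}N^{-12}=o(\Delta).\tag{12}$$

**Step 1: the target.** Consider (2) with drift $F$. Because $|\tilde f|\le1$, every block stays in the ball of radius $\ell$ except with negligible probability. On this event both cutoffs equal one, so the blocks coincide with $M$ independent solutions for the drift $\varepsilon f^\star$. By Chebyshev's inequality and (12), $X_1$ lies with probability at least $0.99$ in

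$$\mathcal T=\big\{x:\ |x|\le\ell\sqrt d,\ \ |\bar\phi_j(x)-m_j|\le\Delta/4\text{ for }j=1,2\big\}.$$

**Step 2: a uniform law of large numbers.** The vectors $G^b=(G_1^b,\dots,G_{N+1}^b)$, $b\le M$, are independent standard Gaussians in $\mathbb R^{D(N+1)}$. Consider the sets

$$\{\gamma:\phi(Q(\gamma))>s\},\qquad \phi\in\{\phi_1,\phi_2,|\cdot|^2\},\quad s\in\mathbb R,$$

where $Q$ is any polynomial map to $\mathbb R^D$ of degree at most two. There are $O(N^2)$ parameters, so the VC dimension is $O(N^2)$ by (F1).

By (F2) and Markov's inequality, with probability at least $0.99$ all these sets have frequency within $\delta=CN/\sqrt d$ of their Gaussian probability. Fix an outcome for which this and (11) hold.

**Step 3: removing the cutoffs.** Put $\chi_j=\chi(|z_j|^2/(\ell^2d))$. Consider the linear sampler with the now fixed times $t_j$ and coefficients $u_{il}$ and $a_{ij}\chi_j$, applied to $\varepsilon f^\star$. By the construction in A.3, its $i$-th point is a polynomial map $Q_i$ of degree at most two in its Gaussian input.

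Call block $b$ *clean at step $i$* if $|Q_j(G^b)|\le\ell^2$ for all $j<i$ with $\chi_j\ne0$. Induction in (11) shows that $z_i^b=Q_i(G^b)$ on such blocks. We prove by induction on $i\le N+1$ that:

- (a) at most a fraction $2(i-1)\delta$ of the blocks are not clean at step $i$;
- (b) if $|z_i|\le2\ell\sqrt d$, then $\|Q_i\|\le C\ell$.

Statement (a) is trivial for $i=1$. Assume it at step $i$, and suppose $Q_i\neq0$. By (F3) and Step 2, the fraction of blocks that are clean and satisfy $|z_i^b|>\|Q_i\|/2$ is at least $\frac1{144}-(2N+1)\delta\ge\frac1{288}$. Thus $M\|Q_i\|^2/1152\le|z_i|^2$, which gives (b).

If $\chi_i=0$, no block is lost at this step. Otherwise (b) applies, and (F3) gives $\mathbb P(|Q_i|>\ell^2)\le Ce^{-c\ell}\le\delta$. By Step 2, at most a further fraction $2\delta$ of the blocks is lost. This gives (a) at step $i+1$.

**Step 4: the output is far from $\mathcal T$.** Suppose first that $|z_{N+1}|\le2\ell\sqrt d$. Then

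$$\big|\bar\phi_j(z_{N+1})-\mathbb EP_j(Q_{N+1})\big|\le4N\delta\Lambda+2\delta\Lambda+\mathbb E\big|(P_j-\phi_j)(Q_{N+1})\big| .$$

Here the expectations are over a fresh Gaussian input. The first term accounts for the blocks that are not clean. The second comes from integrating Step 2 over $s\in[-\Lambda,\Lambda]$. The third is negligible by (b), (F3) and Cauchy–Schwarz. By (12), the sum is at most $\Delta/2$.

Theorem 4.1 now gives $|\bar\phi_j(z_{N+1})-m_j|\ge\Delta/2$ for some $j$. Hence

$$\operatorname{dist}(z_{N+1},\mathcal T)\ge\frac{\Delta\sqrt M}{4\Lambda}.\tag{13}$$

If instead $|z_{N+1}|>2\ell\sqrt d$, the distance is at least $\ell\sqrt d$, and (13) holds as well.

Thus (13) has probability at least $0.99$. It involves only $O$ and the randomness of the sampler, so the same is true for some fixed $O$. For that $O$, isotropy of the noise and Step 1 show that the exact solution for $F_O$ lies in $O\mathcal T$ with probability at least $0.99$.

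Under any coupling, the two samples are therefore at distance at least $\Delta\sqrt M/(4\Lambda)$ with probability at least $0.98$. Both bounds follow. ∎

### B.4 Proof of Proposition 4.3

The ODE has the form $y'=\mu(\lambda)F_O(t(\lambda),\nu(\lambda)y)$ with fixed smooth scalar functions $\mu,\nu$. Use an explicit Runge–Kutta method of order $p$ with nodes in $[0,1]$ on a uniform grid. It commutes with rotations, so we may take $O=I$.

Since $|\tilde f|\le1$, each block of the flow and of every stage stays within $C_p$ of its initial value. The cutoffs are thus inactive outside an event of negligible probability, whose contribution to either distance is negligible.

Without cutoffs, the exact and numerical flows act on each block by maps $T$ and $\hat T$. Both add to each coordinate a polynomial of degree at most two in the earlier coordinates, and both are quadratic in $\varepsilon$. Such polynomials are determined by finitely many values. Classical convergence at those values shows that the coefficients of $\hat T-T$ are $O(N^{-p})$, uniformly in $\varepsilon\le1$. Using the same initial point for both flows gives the $W_1$ bound.

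The map $T^{-1}\hat T$ also adds to each coordinate a function of the earlier ones. For a standard Gaussian block $y$, the chain rule gives

$$\mathrm{KL}(\hat Ty\,\|\,Ty)=\tfrac12\mathbb E|T^{-1}\hat Ty-y|^2=O(N^{-2p}).$$

Summing over blocks and applying Pinsker's inequality gives the total variation bound. ∎

## Appendix C. Proofs for Multistep Samplers

### C.1 Proof of Proposition 5.1

Put $b_i=a_{N+1,i}$, $B=\sum_ib_i$ and $r(t)=\sum_{t_i>t}b_i$. Then

$$\mathbb E\phi(\hat X)=v+1+vB^2+\int_0^1r^2\,dt-2vB-2\int_0^1r(t)(1-t)\,dt .$$

The exact value is the same expression with $B=1$ and $r(t)=1-t$. The error therefore equals

$$v(B-1)^2+\int_0^1\big(r(t)-(1-t)\big)^2dt .$$

The function $r$ is constant on each of at most $N+1$ intervals. An interval of length $l$ contributes at least $l^3/12$, and convexity finishes the proof. ∎

### C.2 Proof of Theorem 5.2

Treat time as an extra coordinate with drift $1$ and no noise, and let $\mathcal L=\partial_t+f\cdot\nabla+\frac12\nabla^2$ be the generator. Algorithm 1 can be written as

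$$Y_n=Y_0+\sqrt h\,Z_n+h\sum_{0\le j<n}a_{nj}f(Y_j),\tag{14}$$

where $|a_{nj}|\le2$ and, for $n\ge4$,

$$(a_{n0},\dots,a_{n,n-1})=\big(\tfrac5{12},\tfrac{13}{12},1,\dots,1,\tfrac7{12},\tfrac{23}{12}\big).\tag{15}$$

All moments of $Y_n$ are bounded uniformly in $n\le N$. This follows from (14) by Grönwall's inequality for Lipschitz drifts, and by induction on coordinates for feed-forward drifts. The same arguments apply to the derivatives of the exact flow. They show that $\phi_n(x)=\mathbb E[\phi(X_1)\mid X_{nh}=x]$ is a test function, with bounds uniform in $n$ and $h$.

**Lemma C.1.** *There are an integer $n_1$ and differential operators $T_1,T_2,T_3$, independent of $n$ and $h$, such that for $n_1\le n<N$,*

$$\mathbb E\psi(Y_{n+1})=\mathbb E(T^h\psi)(Y_n)+O(h^4),\qquad T^h=I+hT_1+h^2T_2+h^3T_3 .$$

*This holds for any initial law with finite moments, uniformly in $n$ and over test functions $\psi$ with uniform derivative bounds.*

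*Proof.* A *monomial of degree $k$* is $h^{k/2}$ times a finite product of two kinds of factors. The first are components of $\eta_{n-j}$. The second are derivatives of $\psi$ or $f$, of any order including zero, evaluated at $Y_{n-j}$. In both cases $j\ge0$.

A monomial of degree $k$ has expectation $O(h^{k/2})$, and each increment of $Y$ is a sum of monomials of positive degree. Taylor-expand $\psi(Y_{n+1})$ about $Y_n$. Then apply the following two rules, discarding terms of degree at least eight.

1. If a factor is evaluated at $Y_{n-j}$ with $j>0$, Taylor-expand it about $Y_n$. This gives the same monomial with that factor evaluated at $Y_n$, plus monomials of higher degree, plus $O(h^4)$.
2. If all evaluations are at $Y_n$ and a component of some $\eta_m$ is present, use Gaussian integration by parts in that component:
$$\mathbb E[\eta_mH]=\sum_{|l|\le3}c_l\,\mathbb E[\partial H/\partial\eta_{m+l}],$$
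where $c_l$ are the stationary covariances.

In rule 2, the derivative either removes a second factor $\eta$ or produces $\partial Y_n/\partial\eta_{m+l}$. Differentiating the recursion shows that the latter is zero or a finite sum of monomials of odd degree with no factor $\eta$.

Each resulting term has higher degree, or has the same degree and fewer lagged evaluations or factors $\eta$. The procedure therefore terminates. It involves only boundedly many lags, so it does not depend on $n$ once $n\ge n_1$. The degree plus the number of factors $\eta$ is always even, so the final terms carry integer powers of $h$. ∎

**Lemma C.2.** *Let $S_n=\sum_{k\le3}(nh\mathcal L)^k/k!$. There is a differential operator $\mathcal D$, independent of $n$, such that for each fixed $n\ge8$ and each deterministic starting point $Y_0$,*

$$\mathbb E\psi(Y_n)=(S_n\psi+h^3\mathcal D\psi)(Y_0)+O(h^4).$$

*The constant in the remainder grows at most polynomially in $Y_0$.*

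*Proof.* Substitute (14) into itself, Taylor-expand, and apply Wick's formula. As in [9, 13], the terms are indexed by rooted trees with extra links:

- The root represents $\psi$ and has index $n$.
- Every other vertex represents $f$ and has a summed index.
- An edge from a parent $i$ to a child $j$ contributes $ha_{ij}$.
- A link between $i$ and $j$, possibly a loop, contributes $h\Gamma_{ij}$, where $\Gamma_{0j}=0$.

The exact solution solves an equation of the same form. Its expansion $S_n\psi$ thus has the same terms, with $\sum_ja_{ij}$ replaced by $\int_0^idj$ and $\Gamma_{ij}$ by $\min(i,j)$.

Each coefficient factors over the connected components left after deleting the root. We have $\sum_ja_{ij}=\Gamma_{ii}=i$, which settles the terms of order one. The remaining connected sums of order at most three are listed below, with $\mu_i,\nu_i\in\{i,\Gamma_{in}\}$.

| Order | Sum | Exact value |
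|---|---|---|
| 2 | $\sum_ia_{ni}\mu_i$ | $n^2/2$ |
| 3 | $\sum_ia_{ni}\mu_i\nu_i$ | $n^3/3$ |
| 3 | $\sum_{i,j}a_{ni}a_{ij}\mu_j$ and $\sum_{i,j}a_{ni}a_{ij}\Gamma_{ij}$ | $n^3/6$ |
| 3 | $\sum_{i,j}a_{ni}a_{nj}\Gamma_{ij}$ | $n^3/3$ |

It suffices to show that the first row is exact and that the errors in the other rows do not depend on $n$.

The Adams formula integrates quadratics exactly. Hence $\sum_ja_{ij}j=i^2/2$ for $i\ne1$, and $\sum_ja_{nj}j^2-n^3/3$ is constant. Moreover, by (15),

$$\sum_{j\ge1}a_{ij}g_{i-j}=\tfrac1{12}(23g_1+7g_2)=0\qquad(i\ge4).\tag{16}$$

These identities make the first row exact.

In the second row, the terms involving $g$ are $\sum_ia_{ni}\,i\,g_{n-i}$ and $\sum_ia_{ni}g_{n-i}^2$. Both are constant by (15) and (16).

In the third row, $\sum_{i,j}a_{ni}a_{ij}j=n^3/6+\text{const}$. The term containing $g_{n-j}$ involves only $(i,j)=(n-1,n-2)$. By (16), the term containing $g_{i-j}$ involves only $i\le3$. Both are constant.

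For the last row, put $r_k=\sum_{j\ge k}a_{nj}$. Then $r_1=n-\frac5{12}$, $r_{n-1}=\frac{23}{12}$, and $r_k=n-k+\frac12$ for $2\le k\le n-2$. Therefore

$$\sum_{i,j}a_{ni}a_{nj}\min(i,j)=\sum_{k\ge1}r_k^2=\frac{n^3}3+\frac n{12}+\text{const}.$$

The correlation contributes

$$\sum_{i,j\ge1}a_{ni}a_{nj}g_{|i-j|}=2(g_1+g_2)n+\text{const}=-\frac n{12}+\text{const}.$$

The terms linear in $n$ cancel. ∎

We now combine the lemmas. Enlarge $n_1$ so that $n_1\ge8$. Applying both lemmas at $n=n_1$, from an arbitrary starting point in space and time, gives

$$(S_n+h^3\mathcal D)\,T^h\equiv S_{n+1}+h^3\mathcal D\pmod{h^4}.$$

Thus $S_nT^h\equiv S_{n+1}\equiv S_nS_1$. Since $S_n$ is invertible as a formal series in $h$, we conclude that $T^h=S_1$.

Itô's formula gives $S_1\phi_{n+1}=\phi_n+O(h^4)$ at time $nh$, with a remainder of polynomial growth. By Lemma C.1,

$$\mathbb E\phi_{n+1}(Y_{n+1})-\mathbb E\phi_n(Y_n)=O(h^4)\qquad(n_1\le n<N).$$

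Lemma C.2 and Itô's formula give $\mathbb E\phi_{n_1}(Y_{n_1})-\mathbb E\phi_0(Y_0)=O(h^3)$. Summing yields $\mathbb E\phi(Y_N)-\mathbb E\phi(X_1)=O(h^3)$. ∎

### C.3 Proof of Theorem 5.3

Write $\beta(z)/\alpha(z)=\sum_n\omega_nz^n$, with $\omega_n=0$ for $n\le0$. By stability and consistency, $\omega_n\to1$ geometrically. The sequence

$$\Omega_n=\omega_n+\omega_{-n}-1$$

therefore decays geometrically in $|n|$, and $\Omega_0=-1$.

Choose smooth functions $\psi,\theta\ge0$ that are symmetric about $t=\frac12$. Let $\psi$ be supported in $[\frac18,\frac78]$ and equal $1$ on $[\frac14,\frac34]$. Let $\theta\not\equiv0$ be supported in $[\frac13,\frac23]$.

Take a driftless real coordinate $y$. Add six complex coordinates, each a pair of real ones, with the following drifts.

| Coordinate | $a$ | $a'$ | $b$ | $m$ | $w_1$ | $w_2$ |
|---|---|---|---|---|---|---|
| Drift | $\psi e^{\mathrm iy}$ | $\psi e^{-\mathrm iy}$ | $\theta a$ | $\theta$ | $\theta aa'$ | $\psi be^{-\mathrm iy}$ |

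This drift is feed-forward and admissible. Put

$$\phi=\operatorname{Re}\,(2w_1+2w_2-4ba'+maa').$$

For large $N$, the drift vanishes during the start-up and the last steps. Thus $Y_n$ equals its value for $f=0$ plus $h\sum_k\omega_{n-k}f_k$. In the output, every nonzero $f_k$ has weight $h(1+O(e^{-cN}))$.

The increments of $y$ obey a stable linear recursion. For $j,l\ge N/8$ it follows that

$$\mathbb E(y_j-y_l)^2=h\gamma(j-l)+O(e^{-cN}),$$

where $\gamma$ is even, $\gamma(n)=O(|n|)$, and $\gamma$ comes from the stationary solution of that recursion. Define

$$\langle H\rangle=h^3\sum_{j,k,l}\psi(jh)\,\theta(kh)\,\psi(lh)\,e^{-h\gamma(j-l)/2}H_{jkl}.$$

The noises of distinct coordinates are independent and centered. Up to $O(e^{-cN})$, the expectations of $w_1$, $w_2$, $ba'$ and $maa'$ at the output are therefore

$$\langle\omega_{k-j}\omega_{k-l}\rangle,\qquad\langle\omega_{k-j}\omega_{l-k}\rangle,\qquad\langle\omega_{k-j}\rangle,\qquad\langle1\rangle .$$

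The bracket is invariant under exchanging $j$ and $l$, and under reflecting all indices by $n\mapsto N-n$. Expanding $\Omega_{k-j}\Omega_{k-l}$ and using these symmetries gives

$$\mathbb E\phi(\hat X)=\langle\Omega_{k-j}\Omega_{k-l}\rangle+O(e^{-cN}).$$

For the exact solution the same computation holds with integrals and $\omega=\mathbf 1_{(0,\infty)}$. Then $\Omega=0$ almost everywhere, so $\mathbb E\phi(X_1)=0$.

For the method, $\Omega$ decays geometrically and $\psi=1$ near the support of $\theta$. Hence

$$\mathbb E\phi(\hat X)=h^2\Big(\int_0^1\theta\,dt+o(1)\Big)\Big[\Big(\sum_j\Omega_j\Big)^2-\frac h2\sum_{j,l}\Omega_j\Omega_l\gamma(j-l)+O(h^2)\Big].$$

If $\sum_j\Omega_j\ne0$, this is at least $ch^2$ for large $N$.

Otherwise, put $\Omega(z)=\sum_j\Omega_jz^j$. The variance of $h^{-1/2}\sum_j\Omega_jy_j$ in the stationary regime is

$$-\frac12\sum_{j,l}\Omega_j\Omega_l\gamma(j-l)=\frac1{2\pi}\int_0^{2\pi}\Big|\frac{\Omega\kappa}{\alpha}(e^{\mathrm i\vartheta})\Big|^2d\vartheta .$$

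Both $\Omega$ and $\kappa$ are analytic near the unit circle and not identically zero, so the integral is positive. Hence $\mathbb E\phi(\hat X)\ge ch^3$ for large $N$. ∎
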